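# Confidence Sets for Meta-Learned Dynamics: Sharp Radii from the Dimension of the Task Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllers built on last-layer meta-learning plan against an ellipsoid that must contain the true weights at all times. With $d$ weights, the usual squared radius has a log-determinant term that can grow like $d\log t$. However, the weights are functions of only $k$ random physical parameters, and the safety guarantee averages over these parameters. We determine how much of the term is then needed. For Gaussian disturbances and smooth task families with $d\ge 2k+2$, the answer is $(d-k-1)\log t+O(\log\log t)$. This radius is valid under every policy. One exploration policy attains it almost surely, while producing data nearly indistinguishable from those of a perfectly calibrated model. For arbitrary task distributions of dimension $s$, the worst-case coefficient exceeds $d-s-1$ by at least $s/d$ and at most $2s/(d+2)$. The first value is correct for every $s$ if and only if the Kakeya maximal conjecture holds in $\mathbb R^d$.

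## I. Introduction

A robot that learns its dynamics online can remain safe by planning against every model in a confidence set. The size of this set decides which motions are allowed and how long the robot must explore.

In the framework of Lew, Sharma, Harrison, Bylard, and Pavone [1], features and a Gaussian prior over last-layer weights $\theta\in\mathbb R^d$ are meta-trained offline [2]. Online, the confidence set is an inflated posterior ellipsoid. The inflation contains a log-determinant that comes from a worst-case inequality [3], valid for each fixed $\theta$.

The problem in [1] is not a worst-case problem, though. The weights are a function of physical parameters $\xi\in\mathbb R^k$, drawn at the start of each episode, and the chance constraint averages over this draw. If $\theta$ really followed the Gaussian prior, no term of order $\log t$ would be needed. Instead, $\theta$ lies on a $k$-dimensional surface, which the prior regards as impossible. For example, the simulated free-flyer of [1] has four uncertain parameters and 32 features per state coordinate. We ask: *how much of the log-determinant does such a task family require?*

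**Contributions:**

- *Adaptation guarantee:* For smooth families with $d\ge2k+2$, we prove time-uniform coverage with leading term $(d-k-1)\log t$ under every policy (Theorem 1).
- *Sharpness:* Maximizing the information objective of [1] under one linear constraint attains this rate almost surely. The entire data sequence stays within arbitrarily small relative entropy of the model's own prediction (Theorem 2).
- *General task distributions:* When only the dimension of the task distribution is known, we bound the optimal coefficient on both sides. We show that sharpness of the lower bound is equivalent to the Kakeya maximal conjecture (Theorem 3).

Our upper bounds assume Gaussian disturbances, the likelihood used for meta-training in [1], [2]. The safety analysis of [1] uses bounded disturbances. For those, we show that the coefficient $d-k-1$ remains necessary but is not always sufficient.

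**Organization:** Section II reviews related work and Section III states the problem. Sections IV–VI present the three theorems, and Section VII concludes. The Appendix contains the remaining proofs.

**Notation:** $B(x,r)$ is an open ball, $|\cdot|$ is the Euclidean norm or Lebesgue measure, and $\|x\|_\Lambda^2=x^\top\Lambda x$. We write $\gamma=\mathcal N(0,I)$, and $\lambda_2(\Lambda)$ for the second *smallest* eigenvalue. Throughout, $d\ge2$. Constants $C$ may change between lines, and never depend on time, the failure probability, or the policy.

## II. Related Work

**Worst-case confidence sets.** The radius in [1] rests on the method of mixtures [3], [4]. Later bounds use the condition number of the precision matrix [5], or its determinant after division by the smallest eigenvalue, as in Janz's result for bounded increments [6]. The latter term can reach $(d-1)\log t$. These bounds do not use the task distribution. Adaptivity is known to carry a real cost [7]–[9]; in particular, Lattimore [8] proves a worst-case lower bound of order $d\log t$. We are not aware of an earlier bound that identifies the dependence on $k$.

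**Bayesian analyses.** Sternby [10] and Rootzén and Sternby [11] analyze least squares under arbitrary feedback by treating the parameter as Gaussian. Their conclusions hold outside a Lebesgue-null set, which could contain our entire task family. Du, Nair, and Janson [12] study asymptotic normality of posteriors under adaptive sampling.

**Ideas we borrow.** Learning $k$ parameters costs $\frac k2\log t$ in log-likelihood [13], and this is the source of our saving. Regressors orthogonal to the estimation error are a classical cause of failed identification in adaptive control [14]; see also the adaptive lower bounds in [7]–[9]. Our count of secant lines is the one in Whitney's embedding argument. Disjoint tubes with overlapping extensions appear in Fefferman [15]. We use the maximal estimates of Córdoba [16] and Wolff [17] and an equivalence of Tao [18]. Shrinking a Kakeya configuration into a small ball, as in Appendix B, also follows the idea of that equivalence.

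## III. Problem Formulation

After subtracting the nominal dynamics and normalizing the prior to $\gamma$ and the noise variance to one, the model of [1] reads
$$y_t=\phi_t^\top\theta+\epsilon_t,\qquad \theta\sim\pi .$$
Here $\pi$ is the true distribution of the weights across tasks. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and an independent random seed. A *policy* chooses $\mathcal F_{t-1}$-measurable features with $|\phi_t|\le1$. It may depend on $\pi$. The learner computes
$$\Lambda_t=I+\sum_{j\le t}\phi_j\phi_j^\top,\qquad \bar\theta_t=\Lambda_t^{-1}\sum_{j\le t}\phi_jy_j,\qquad Q_t(x)=\|x-\bar\theta_t\|_{\Lambda_t}^2,$$
and uses the confidence sets $\{x:Q_t(x)\le\beta_t^2\}$.

Every policy can be run on the scalar system $x_{t+1}=\theta^\top u_t+\epsilon_{t+1}$ with $|u_t|\le1$. For systems with several state coordinates, our upper bounds apply to the joint ellipsoid obtained by stacking all last layers, with $d$ the total number of weights. Stacking matters because each coordinate carries information about the shared $\xi$. A different bound on the features changes only the constants in these upper bounds.

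**Assumption 1 (A1).** The $\epsilon_t$ are independent $\mathcal N(0,1)$ variables, independent of $\theta$, and $|\theta|\le D$ almost surely for some $D\ge1$.

**Assumption 2 (Smooth task family) (A2).** We have $\theta=F(\xi)$, where $\xi$ has a bounded density on a compact box $\Xi\subset\mathbb R^k$, $k\ge1$. The map $F$ is $C^2$ near $\Xi$, with derivative of rank $k$.

A1 is in force except in Appendix C. A2 is used only where stated.

Call $c\ge0$ *admissible* for a class $\mathcal P$ of task distributions if there is a constant $C_*$ such that
$$\mathbb P_\pi\Big(Q_t(\theta)\le c\log t+2\log\tfrac1\delta+C_*\log\log\tfrac{16t}{\delta}\quad\forall t\ge1\Big)\ge1-\delta \tag{1}$$
for all $\pi\in\mathcal P$, all policies, and all $\delta\in(0,1)$. Our goal is to find the infimum $c(\mathcal P)$ of admissible coefficients.

We collect some standard identities. Put $v_t=\phi_t^\top\Lambda_{t-1}^{-1}\phi_t\le1$ and $\nu_t=y_t-\phi_t^\top\bar\theta_{t-1}$. The rank-one update formulas give
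$$\det\Lambda_t=\prod_{j\le t}(1+v_j)\le(1+t)^d,\qquad \sum_{j\le t}v_j\le2d\log(1+t), \tag{2}$$
$$Q_t(x)=Q_{t-1}(x)+(y_t-\phi_t^\top x)^2-\frac{\nu_t^2}{1+v_t}. \tag{3}$$

Let $\mathbb P_x$ be the law of the experiment when $\theta=x$, and $\mathbb G$ its law when $\theta\sim\gamma$. Under $\mathbb G$, the posterior is $\mathcal N(\bar\theta_t,\Lambda_t^{-1})$ and $\nu_t$ is conditionally $\mathcal N(0,1+v_t)$. Multiplying one-step densities and using (3),
$$Z_t(x):=\frac{d\mathbb G}{d\mathbb P_x}\Big|_{\mathcal F_t}=(\det\Lambda_t)^{-1/2}e^{(Q_t(x)-|x|^2)/2}.$$
Hence, for any nonnegative function $h$ of the parameter and the history up to time $t$,
$$\mathbb E_\pi h(\theta)=\mathbb E_{\mathbb G}\int h(x)Z_t(x)^{-1}\pi(dx). \tag{4}$$
Conditionally on $\theta$, the process $Z_t(\theta)$ is a nonnegative martingale. Ville's inequality therefore shows that $c=d$ is always admissible.

## IV. Adaptation Guarantees for Smooth Task Families

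Our first result removes one $\log t$ for each physical parameter, and one more.

**Theorem 1 (Dimension-aware confidence sets).** *Assume A1 and A2. Suppose that $d\ge2k+2$, or that $F(\Xi)$ lies in an affine hyperplane. Then (1) holds with*
$$c=d-k-1,$$
*for every policy and every $\delta$. The constant $C_*$ depends only on $d$, $F$, $\Xi$, and the density bound.*

The proof is in Appendix A. By (4), a large error is likely only if the inflated posterior ellipsoid holds much task mass relative to its volume. An ellipsoid is a union of segments issuing from any of its points, so this ratio is controlled by the heaviest thin tube issuing from a posterior sample. Under $\mathbb G$, a posterior sample has law $\gamma$, whatever the policy. The policy thus drops out, and only the geometry of $\pi$ remains.

No excitation condition is needed. For a family that fills part of a hyperplane ($k=d-1$), the squared radius is $O(\log\log t)$, although $\pi$ is singular with respect to the prior.

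## V. An Exploration Policy That Attains the Bound

### A. Steering

The exploration objective of [1] is $\frac12\log(1+v_t)$. We add one constraint to it.

**Algorithm 1 (Steering toward $z$ with amplitude $\kappa_t\le1$).** Given an $\mathcal F_{t-1}$-measurable target $z$, choose $\phi_t$ to maximize $v_t$ subject to
$$|\phi_t|\le\kappa_t,\qquad \phi_t^\top(\bar\theta_{t-1}-z)=0 .$$
Ties are broken by a fixed measurable rule.

The linear constraint holds for some nonzero vector in the span of the two bottom eigenvectors of $\Lambda_{t-1}$. Hence $v_t\ge\kappa_t^2/\lambda_2(\Lambda_{t-1})$. If we steer at the times $J\subseteq\{1,\dots,t\}$, then (2) and the monotonicity of $\Lambda_t$ give
$$\lambda_2(\Lambda_t)\ge\frac{\sum_{j\in J}\kappa_j^2}{2d\log(1+t)}. \tag{5}$$

### B. Almost-sure lower bound

**Theorem 2 (Sharpness).** *Assume A1, and let $\eta>0$. There is a policy with the following properties.*

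- *On $\mathcal F_\infty$, $\mathrm{KL}(\mathbb P_\pi\Vert\mathbb G)\le\eta$.*
- *With $r_t=(t\log t)^{-1/2}$, almost surely,*
$$Q_t(\theta)\ge(d-1)\log t+2\log\pi(B(\theta,r_t))-3(d-1)\log\log t-O(1).$$
- *If A2 also holds, then almost surely, for all large $t$,*
$$Q_t(\theta)\ge(d-k-1)\log t-(3d+k)\log\log t .$$

*Proof.* Steer toward the true posterior mean $\mathbb E_\pi[\theta\mid\mathcal F_{t-1}]$, with $\kappa_t=\kappa/\log(e+t)$ and $\kappa\le1/(2D)$. Write $\nu_t=a_t+\epsilon_t$, where $a_t=\phi_t^\top(\theta-\bar\theta_{t-1})$. The steering constraint implies
$$\mathbb E_\pi[a_t\mid\mathcal F_{t-1}]=0,\qquad |a_t|\le2D\kappa_t\le1.$$
Let $b_t=\mathbb E_\pi[a_t^2\mid\mathcal F_{t-1}]$. By (3),
$$\mathbb E_\pi Q_t(\theta)=\mathbb E_\pi|\theta|^2+\sum_{j\le t}\mathbb E_\pi\frac{v_j-a_j^2}{1+v_j}. \tag{6}$$
Since $Q_t\ge0$, (2) gives $\sum_{j\le t}\mathbb E_\pi(b_j+v_j)\le C\log(e+t)$, with $C$ independent of $\kappa$.

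*Relative entropy:* Let $p$ be the conditional law of $\nu_t$ given $\mathcal F_{t-1}$ under $\mathbb P_\pi$. Let $a_t'$ be a conditionally independent copy of $a_t$. Bounding relative entropy by the $\chi^2$-divergence, and using $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathrm{KL}(p\Vert\mathcal N(0,1))\le\mathbb E[e^{a_ta_t'}\mid\mathcal F_{t-1}]-1\le b_t^2 .$$
Replacing $\mathcal N(0,1)$ by $\mathcal N(0,1+v_t)$ adds
$$\tfrac12\log(1+v_t)-\frac{(1+b_t)v_t}{2(1+v_t)}\le\frac{v_t^2}4 .$$
The one-step relative entropy is therefore at most $\kappa_t^2(4D^2b_t+v_t)$. In the chain rule, the times with $2^i\le\log(e+t)<2^{i+1}$ contribute at most $C\kappa^22^{-i}$. The total is at most $C\kappa^2$, which proves the first statement for small $\kappa$.

*Growth of the error:* The likelihood ratio $M_t=\int Z_t(x)^{-1}\pi(dx)$ is a nonnegative $\mathbb G$-martingale, so it is bounded $\mathbb G$-almost surely. The first statement gives $\mathbb P_\pi\ll\mathbb G$ on $\mathcal F_\infty$, so it is also bounded $\mathbb P_\pi$-almost surely.

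Ville's inequality for $Z_t(\theta)$ gives $Q_t(\theta)=O(\log t)$ almost surely. For $x\in B(\theta,r_t)$ we have $\|x-\theta\|_{\Lambda_t}=O((\log t)^{-1/2})$, and thus $Q_t(x)\le Q_t(\theta)+O(1)$. It follows that
$$M_t\ge\pi(B(\theta,r_t))\,(\det\Lambda_t)^{1/2}\,e^{-Q_t(\theta)/2-O(1)} .$$
By (5), $\det\Lambda_t\ge(\kappa^2t/(C\log^3t))^{d-1}$ for $t\ge2$. Taking logarithms proves the second statement.

Under A2, $F$ is Lipschitz. The Lebesgue differentiation theorem then gives $\liminf_{r\to0}r^{-k}\pi(B(\theta,r))>0$ almost surely, which proves the third. ∎

### C. Implications for meta-training

Under the hypotheses of Theorem 1, the smallest admissible coefficient is exactly $d-k-1$. With any smaller coefficient, the policy above eventually expels the true model from the confidence set forever, with probability one. Within this range, each additional feature therefore costs a full $\log t$, however the prior is regularized.

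The calibration assumption of [1] does not prevent this, since it holds whenever the prior credible ellipsoid contains the support of $\pi$. Monitoring the episode does not reveal it either. By Pinsker's inequality, the rejection probability of any test differs by at most $\sqrt{\eta/2}$ from its value under a perfectly calibrated model.

These conclusions concern the last-layer ellipsoids. A learner who knows $\pi$ could use its exact posterior instead.

## VI. General Task Distributions

We now drop smoothness. For $0<s<d$, let $\mathcal P_{s,A}$ consist of the distributions on $[-2,2]^d$ such that $\pi(B(x,r))\le Ar^s$ for all $x,r$. Define
$$c_d(s)=\sup_A c(\mathcal P_{s,A}).$$

For $0<\rho\le1$, let $\mathsf T_\rho(x,\omega)$ be the $\rho$-neighborhood of the unit segment with center $x$ and direction $\omega$. The Kakeya and Nikodym maximal functions are
$$\mathsf K_\rho f(\omega)=\sup_x\rho^{1-d}\!\int_{\mathsf T_\rho(x,\omega)}\!|f|,\qquad \mathsf N_\rho f(x)=\sup_\omega\rho^{1-d}\!\int_{\mathsf T_\rho(x,\omega)}\!|f| .$$
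The *Kakeya maximal conjecture* in $\mathbb R^d$ asserts that $\|\mathsf K_\rho f\|_{L^d(S^{d-1})}\le C_\varepsilon\rho^{-\varepsilon}\|f\|_d$ for every $\varepsilon>0$. We use two published facts about the estimate
$$\|\mathsf N_\rho f\|_p\le C_\varepsilon\rho^{1-d/p-\varepsilon}\|f\|_p\qquad\forall\varepsilon>0. \tag{7}$$
It holds for $p=(d+2)/2$ [16], [17]. It holds for $p=d$ if the Kakeya maximal conjecture holds in $\mathbb R^d$ [18, Theorem 4.10].

**Theorem 3 (Confidence radii and Kakeya).** *For $0<s<d$,*
$$d-s-1+\frac sd\ \le\ c_d(s)\ \le\ d-s-1+\min\Big\{1,\frac{2s}{d+2}\Big\}.$$
*The left inequality is an equality for every $s\in(0,d)$ if and only if the Kakeya maximal conjecture holds in $\mathbb R^d$.*

The proof is in Appendix B. In particular, $c_2(s)=1-s/2$. A recent preprint [19] announces the conjecture for $d=3$, which would give $c_3(s)=2-2s/3$; none of our proofs uses it.

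Theorem 3 also shows that dimension alone does not imply Theorem 1. The class of all $k$-dimensional distributions needs a coefficient larger by at least $k/d$.

## VII. Conclusion

For a smooth $k$-parameter task family in a sufficiently wide last layer, the optimal squared confidence radius is $(d-k-1)\log t+O(\log\log t)$. When only the dimension of the family is known, sharpness of our lower bound is equivalent to the Kakeya maximal conjecture.

*Future work.* We have not optimized $C_*$ or run experiments, so we claim no gain at short horizons. For smooth families with $k<d<2k+2$ that lie in no hyperplane, our proofs place the coefficient in $[d-k-1,d-k]$ but do not determine it. We also leave open the exact coefficient for general bounded disturbances.

## References

[1] T. Lew, A. Sharma, J. Harrison, A. Bylard, and M. Pavone, "Safe active dynamics learning and control: A sequential exploration-exploitation framework," *IEEE Trans. Robotics*, 2022. arXiv:2008.11700.

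[2] J. Harrison, A. Sharma, and M. Pavone, "Meta-learning priors for efficient online Bayesian regression," *WAFR*, 2018.

[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[4] V. de la Peña, M. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, 2004.

[5] J. Whitehouse, Z. S. Wu, and A. Ramdas, "Time-uniform self-normalized concentration for vector-valued processes," arXiv:2310.09100.

[6] D. Janz, "Self-normalised Bennett inequalities for Hilbert-valued martingales," arXiv:2608.15874.

[7] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, 1982.

[8] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

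[9] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628.

[10] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Trans. Automatic Control*, 1977.

[11] H. Rootzén and J. Sternby, "Consistency in least-squares estimation: A Bayesian approach," *Automatica*, 1984.

[12] K. Du, Y. Nair, and L. Janson, "Bernstein–von Mises for adaptively collected data," arXiv:2511.06639.

[13] J. Rissanen, "Stochastic complexity and modeling," *Ann. Statist.*, 1986.

[14] A. Becker, P. R. Kumar, and C. Z. Wei, "Adaptive control with the stochastic approximation algorithm: Geometry and convergence," *IEEE Trans. Automatic Control*, 1985.

[15] C. Fefferman, "The multiplier problem for the ball," *Ann. of Math.*, 1971.

[16] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, 1977.

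[17] T. Wolff, "An improved bound for Kakeya type maximal functions," *Rev. Mat. Iberoamericana*, 1995.

[18] T. Tao, "The Bochner–Riesz conjecture implies the restriction conjecture," *Duke Math. J.*, 1999.

[19] OpenAI, "The Kakeya maximal conjecture in three dimensions," preprint, github.com/openai/math, 2026.

## Appendix

### A. Proof of Theorem 1

For $0<w\le1$, let $S_w(x,\omega,\ell)$ be the open $w$-neighborhood of the segment $[x,x+\ell\omega]$. Define
$$H_w(x)=\sup_{\ell\ge w,\ |\omega|=1}\frac{\pi(S_w(x,\omega,\ell))}{\ell w^{d-1}},\qquad \mathcal I_\pi(w)=\int H_w\,d\gamma .$$

**Lemma A.1 (Tubes control coverage).** *For every policy, $0<w\le1$, and $q\ge2d$,*
$$\mathbb P_\pi\big(\exists t:\Lambda_t\preceq w^{-2}I,\ Q_t(\theta)\ge q\big)\le C\,\mathcal I_\pi(w)\log(e/w)\,(1+q)^de^{-q/2},$$
*where $C=C(d,D)$. Consequently, $c\ge0$ is admissible for any class with a common $D$ on which $\mathcal I_\pi(w)\le Cw^{-c}\log(e/w)$ uniformly.*

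*Proof. Ellipsoids:* Let $f(u)=\pi(B(u,w))/|B(0,w)|$. For $\ell\ge w$, Fubini's theorem gives
$$\int_0^\ell f(x+a\omega)\,da\le\frac{2w\,\pi(S_w(x,\omega,\ell))}{|B(0,w)|}\le C\ell H_w(x).$$
Let $E\supseteq B(0,w)$ be a centered ellipsoid, and let $\ell(\omega)$ be the radial function of $2E$. In polar coordinates,
$$\pi(x+E)\le\int_{x+2E}f\le CH_w(x)\int_{S^{d-1}}\ell(\omega)^d\,d\omega\le C|E|H_w(x).$$

Now take $E=\{h:\|h\|_\Lambda\le1\}$ with $\Lambda\preceq w^{-2}I$. If $x\in m+E$, then $m+2^jE\subseteq x+2^{j+1}E$ for $j\ge0$. Summing over dyadic shells gives
$$(\det\Lambda)^{1/2}\int(1+\|u-m\|_\Lambda^2)^{-d}\,\pi(du)\le CH_w(x). \tag{8}$$
The law $\mathcal N(m,\Lambda^{-1})$ gives $m+E$ a positive mass depending only on $d$. We may therefore replace the right side of (8) by $C\int H_w\,d\mathcal N(m,\Lambda^{-1})$.

*Stopping times:* Put $\Psi(q)=e^{q/2}(1+q)^{-d}$. For an $(\mathcal F_t)$-stopping time $\tau$, let $A_\tau=\{\tau<\infty,\ \Lambda_\tau\preceq w^{-2}I\}$. Applying (4) and (8) on each event $\{\tau=t\}$,
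$$\mathbb E_\pi[\mathbf 1_{A_\tau}\Psi(Q_\tau(\theta))]\le C\sum_t\mathbb E_{\mathbb G}\big[\mathbf 1_{\{\tau=t\}}\mathbb E_{\mathbb G}[H_w(\theta)\mid\mathcal F_t]\big]\le C\,\mathcal I_\pi(w). \tag{9}$$

*All times:* Let $\tau_j=\inf\{t\ge0:\det\Lambda_t\ge2^j\}$. If $\Lambda_t\preceq w^{-2}I$, then $2^j\le\det\Lambda_t<2^{j+1}$ for some $0\le j\le2d\log_2(1/w)$. In that case $t\ge\tau_j$, the event $A_{\tau_j}$ holds, and
$$Z_t(\theta)/Z_{\tau_j}(\theta)\ge2^{-1/2}e^{(Q_t(\theta)-Q_{\tau_j}(\theta))/2}.$$
Condition on $\theta$ and $\mathcal F_{\tau_j}$. By Ville's inequality, the probability that $Q_t(\theta)\ge q$ at such a time is at most
$$\min\{1,\sqrt2\,e^{(Q_{\tau_j}(\theta)-q)/2}\}\le\sqrt2\,\Psi(Q_{\tau_j}(\theta))/\Psi(q),$$
where we used that $\Psi$ increases on $[2d,\infty)$. Applying (9) and summing over $j$ proves the first claim.

For the second claim, treat the times $2^{i-1}\le t<2^i$, $i\ge1$, by taking
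$$w=2^{-i/2},\qquad u_i=i+\log(e/\delta),\qquad q=ci\log2+2\log(1/\delta)+C'\log u_i .$$
The failure probability on this block is at most $C(1+C')^d\,\delta\,u_i^{d+2-C'/2}$. Since $u_i\ge i+1$, these bounds sum to at most $\delta$ for large $C'$. On the block, $q$ is at most the threshold in (1) for a suitable $C_*$. ∎

Suppose that $\pi(B(x,r))\le Ar^s$ for all $x,r$. Covering a tube by $C\ell/w$ balls of radius $2w$ gives
$$H_w\le Cw^{s-d}, \tag{10}$$
so $d-s$ is admissible. Smoothness gains one further power of $w$.

*Proof of Theorem 1.* Split $\Xi$ into finitely many boxes on which $F$ is bi-Lipschitz. Since $\mathcal I_\pi$ is subadditive and homogeneous in $\pi$, it suffices to treat one box. Then $\pi(B(x,r))\le Cr^k$. Let $\Sigma\supseteq F(\Xi)$ be the union of all lines through two distinct points of $F(\Xi)$, and put $\alpha(x)=\operatorname{dist}(x,\Sigma)$.

*The secant set is thin:* We claim that $\gamma(\alpha\le u)\le Cu$. This is clear when $\Sigma$ lies in a hyperplane. Otherwise, for $|\omega|=1$, $h>0$, and $\xi,\xi+h\omega\in\Xi$, write
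$$F(\xi+h\omega)-F(\xi)=hV,\qquad V=\int_0^1DF(\xi+ah\omega)\,\omega\,da .$$
The vector $V$ is bounded away from zero. It is Lipschitz in $(\xi,\omega,h)$, which ranges over a subset of the $2k$-dimensional space $\Xi\times S^{k-1}\times[0,C]$.

For $R\ge1$, each point of $\Sigma\cap B(0,R+2)$ has the form $F(\xi)+bV$ with $|b|\le CR$. For $u\le1$, discretize $(\xi,\omega,h)$ at scale $u/R$ and $b$ at scale $u$. This covers the set by $C(R/u)^{2k+1}$ balls of radius $Cu$. Since $d\ge2k+2$,
$$|\{\alpha\le u\}\cap B(0,R)|\le CR^{2k+1}u^{d-2k-1}\le CR^{2k+1}u .$$
Summing over shells with Gaussian weights proves the claim.

*Tubes starting away from $\Sigma$ are light:* Let $\alpha(x)>2w$, and suppose that $S_w(x,\omega,\ell)$ meets $F(\Xi)$. Then $\ell\ge\alpha(x)/2$. Take two points $\theta_i=x+a_i\omega+h_i$ of the intersection, with $0\le a_1<a_2\le\ell$ and $|h_i|<w$. We have
$$\frac{a_2\theta_1-a_1\theta_2}{a_2-a_1}=x+\frac{a_2h_1-a_1h_2}{a_2-a_1}\in\Sigma ,$$
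so $a_2-a_1\le2\ell w/\alpha(x)$. The intersection is thus covered by $C\ell/\alpha(x)$ balls of radius $2w$. Using (10) when $\alpha(x)\le2w$, we obtain for every $x$
$$H_w(x)\le\frac{Cw^{k+1-d}}{w+\alpha(x)} .$$
Integration gives $\mathcal I_\pi(w)\le Cw^{-(d-k-1)}\log(e/w)$, and Lemma A.1 concludes the proof. ∎

### B. Proof of Theorem 3

*Upper bounds.* The bound $d-s$ follows from (10). Suppose now that (7) holds for some $1<p\le d$, and let $f$ be as in the proof of Lemma A.1. Since $\|f\|_1=1$ and $\|f\|_\infty\le Cw^{s-d}$,
$$\|f\|_p\le Cw^{-(d-s)(1-1/p)}.$$

We have $\pi(S_w(x,\omega,\ell))\le\int_{S_{2w}(x,\omega,\ell)}f$. Thus the lengths $2^{j-1}w\le\ell\le2^jw$ contribute at most $CN_jf(x)$ to $H_w(x)$, where $N_j$ is $\mathsf N_{2^{-j}}$ conjugated by a dilation. Conjugation preserves the $L^p$ operator norm.

Lengths beyond $|x|+D+1$ capture no additional mass and may be ignored. Hölder's inequality therefore gives
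$$\mathcal I_\pi(w)\le C\|f\|_p\sum_{j\ge1}2^{j(d/p-1+\varepsilon)}\,\gamma\big(|x|\ge2^{j-1}w-D-1\big)^{1-1/p}\le Cw^{-(d-s-1+s/p+\varepsilon)} .$$
By Lemma A.1, $c_d(s)\le d-s-1+s/p$. Taking $p=(d+2)/2$ proves the stated upper bound. Taking $p=d$ gives the upper bound needed for the "if" direction.

Both remaining claims follow from one construction. Fix $0<\rho\le1$ and a $\rho$-net $\Omega\subset S^{d-1}$ with $\#\Omega\le C\rho^{1-d}$. For $\mu>0$, call a Borel set $X\subseteq B(0,1)$ *$\mu$-rich* if every $\omega\in\Omega$ has a point $x_\omega$ with
$$|X\cap\mathsf T_\rho(x_\omega,\omega)|\ge\mu\rho^{d-1}.$$
Necessarily $|x_\omega|\le3$.

For $0<L\le1/8$ and $0<r\le\rho L$, let $\pi$ be the law of $z+rx$, where $z$ and $x$ are independent and uniform on $\Gamma=L\mathbb Z^d\cap[-1,1]^d$ and $X$. A ball of radius $u\ge L$ has mass at most $Cu^d$. A ball of radius $u\le L$ meets boundedly many copies of $rX$, so it has mass at most $CL^d\min\{1,u^d/(r^d|X|)\}$. Hence $\pi\in\mathcal P_{s,A}$, for a fixed $A$, whenever
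$$L^d\le C\big(r|X|^{1/d}\big)^s. \tag{11}$$

**Lemma B.1 (Coverage controls tubes).** *Suppose this $\pi$ satisfies (1) for all policies and all $\delta$. Put $w=r\rho$ and $\mathcal L=\log(e/w)$. Then, for some $C=C(d,c,C_*)$,*
$$(L/r)^{d-1}\,\mu/|X|\le w^{-c}\mathcal L^{C}.$$

*Proof.* We use a policy with three phases.

1. Play each coordinate vector $\lceil4dL^{-2}\rceil$ times, ending at time $t_0$. If $\bar\theta_{t_0}\notin[-1,1]^d$, play zero from then on. Otherwise choose $z\in\Gamma$ with $5L\le|z-\bar\theta_{t_0}|\le CL$.
2. Steer toward $z$ with amplitude one for $\lceil r^{-2}\rceil$ steps, ending at $t_1\le Cr^{-2}$. Let $g$ be a unit bottom eigenvector of $\Lambda_{t_1}$. Choose $\omega\in\Omega$ within $\rho$ of $g$, and set $z'=z+rx_\omega$.
3. Steer toward $z'$ with amplitude one for $\lceil w^{-2}\rceil$ steps, ending at $T\le Cw^{-2}$.

*The ellipsoid under $\mathbb G$:* The event $\bar\theta_{t_0}\in[-1,1]^d$ has probability at least $\gamma([-1,1]^d)$. Condition on such a history.

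While we steer toward a point $x$, (3) gives $Q_t(x)-Q_{t-1}(x)=\nu_t^2v_t/(1+v_t)$, which has conditional mean $v_t$. Also $Q_{t_0}(z)\le C$ and $\|z-z'\|_{\Lambda_{t_1}}\le C$. By (2), the conditional mean of $Q_T(z')$ is at most $C\mathcal L$. Since $\bar\theta_T$ is a posterior mean, the conditional mean of $|\bar\theta_T-\bar\theta_{t_0}|^2$ is at most $\operatorname{tr}\Lambda_{t_0}^{-1}\le L^2/4$. Markov's inequality shows that, with conditional probability at least $1/2$,
$$Q_T(z')\le C\mathcal L,\qquad|\bar\theta_T-z'|\ge5L-3r-L\ge L .$$

On this event, the unit vector $g'$ along $\bar\theta_T-z'$ satisfies
$$\|g'\|^2_{\Lambda_{t_1}}\le\|g'\|^2_{\Lambda_T}\le C\mathcal L/L^2 .$$
By (5), $\lambda_2(\Lambda_{t_1})\ge r^{-2}/(C\mathcal L)$. The component of $g'$ orthogonal to $g$ therefore has length at most $C\mathcal Lr/L\le C\mathcal L\rho$. After changing the sign of $g'$ if necessary, $|\omega-g'|\le C\mathcal L\rho$. Since $\Lambda_T\preceq Cw^{-2}I$,
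$$r\|\omega\|_{\Lambda_T}\le Cr\sqrt{\mathcal L}/L+C\mathcal Lr\rho/w\le C\mathcal L .$$
Thus $Q_T\le C_1\mathcal L^2$ on the entire tube $z+r\,\mathsf T_\rho(x_\omega,\omega)$, for some $C_1=C_1(d)$.

This tube has $\pi$-mass at least $L^d\mu\rho^{d-1}/(C|X|)$. Phase 1 and (5) give $\det\Lambda_T\ge L^{-2}(Cw^2\mathcal L)^{-(d-1)}$. By (4),
$$\mathbb E_\pi\big[e^{Q_T(\theta)/2}\mathbf 1\{Q_T(\theta)\le C_1\mathcal L^2\}\big]\ge\mathbb E_{\mathbb G}\big[(\det\Lambda_T)^{1/2}\pi(Q_T\le C_1\mathcal L^2)\big]\ge\frac{(L/r)^{d-1}\mu}{C\mathcal L^d|X|}. \tag{12}$$

*Using coverage:* For $0\le q\le C_1\mathcal L^2$, put $\delta=T^{c/2}e^{-q/2}\mathcal L^{C'}$. If $\delta<1$, then $\log\log(16T/\delta)\le C\log\mathcal L$, with $C$ independent of $C'$. For large $C'$, the threshold in (1) at time $T$ is then at most $q$. Hence $\mathbb P_\pi(Q_T(\theta)>q)\le\delta$, which is also trivially true when $\delta\ge1$.

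Integrating against $\frac12e^{q/2}\,dq$ bounds the left side of (12) by $w^{-c}\mathcal L^C$. Since $\mathcal L\ge3$, the remaining constants can be absorbed into a power of $\mathcal L$. ∎

*Lower bound.* Let $c_0=(d-s)(1-1/d)=d-s-1+s/d$. Take $\rho=1$, $X=B(0,1)$, $\mu=|X|$, and $r=L^{d/s}$, so that (11) holds. If $c$ is admissible for $\mathcal P_{s,A}$, Lemma B.1 gives $r^{-c_0}\le r^{-c}\log^C(e/r)$. Letting $r\to0$ yields $c\ge c_0$.

*Equality implies Kakeya.* Assume that $c_d(s)=c_0$ for every $s$. We first show that every $\mu$-rich set satisfies
$$\mu\le C_\varepsilon\rho^{-\varepsilon}|X|^{1/d}. \tag{13}$$
If $|X|\le\rho^d$, this follows from $\mu\le\rho^{1-d}|X|$. Otherwise set
$$b=\rho|X|^{1/d}\in[\rho^2,2],\qquad L=\tfrac18(b/2)^{s/(d-s)},\qquad r=\rho L .$$
Then (11) holds, and $w=\rho^2L$ satisfies $w^{-c_0}\le C\rho^{-2c_0}b^{1-d}$. Lemma B.1 with $c=c_0+\eta$ gives
$$\mu\le C_{s,\eta}\,\rho^{-2c_0}w^{-2\eta}|X|^{1/d}.$$
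For fixed $s$, $w$ is bounded below by a constant times a fixed power of $\rho$. Choosing first $s$ close to $d$, and then $\eta$ small, proves (13).

The passage to the maximal estimate is standard, and we include it for completeness. Let $Y\subseteq B(0,1)$, and let $m>0$ be the normalized measure of $\{\mathsf K_\rho\mathbf 1_Y>\mu\}$. By a union bound over $\Omega$, the union of $\lceil m^{-1}\log(2\,\#\Omega)\rceil$ independent uniform rotations of $Y$ is $\mu$-rich with probability at least $1/2$. After renaming $\varepsilon$, (13) gives
$$m\mu^d\le C_\varepsilon\rho^{-\varepsilon}|Y|.$$
Hölder's inequality gives $\mathsf K_\rho\mathbf 1_Y\le C\rho^{-1}|Y|^{1/d}$. Integrate the distribution function, using $m\le1$ for $\mu\le|Y|^{1/d}$. This yields $\|\mathsf K_\rho\mathbf 1_Y\|_d\le C_\varepsilon\rho^{-\varepsilon}|Y|^{1/d}$.

Next let $f\ge0$ be supported in $B(0,1)$, with $\|f\|_d=1$. The parts where $f\le1$ and where $f>1/\rho$ each contribute at most $C$ to $\mathsf K_\rho f$. The rest splits into $O(\log(e/\rho))$ dyadic level sets, to which the previous estimate applies.

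Finally, partition $\mathbb R^d$ into congruent cubes $U$ of diameter one. Each tube meets boundedly many of them, so $(\mathsf K_\rho f)^d\le C\sum_U(\mathsf K_\rho(f\mathbf 1_U))^d$. Translation invariance gives the conjectured estimate for every $f$. ∎

### C. Replacing Assumption 1 by Bounded Disturbances

**Proposition C.1.** *Assume A2 and $|\theta|\le D$. Let the disturbances be i.i.d., independent of $\theta$, bounded, centered, and of variance one. Then every admissible coefficient is at least $d-k-1$. For disturbances uniform on $\{-1,1\}$, it is at least $d-1$.*

*Proof.* Admissibility implies $\mathbb E_\pi Q_t(\theta)\le c\log t+O(\log\log t)$. Identity (6) uses only the first two moments of the disturbances. If we steer with constant amplitude $\kappa$, then $v_j/(1+v_j)\ge\log(1+v_j)/(1+\kappa^2)$. With (2) and (5), this gives
$$\mathbb E_\pi Q_t(\theta)\ge\frac{d-1-o(1)}{1+\kappa^2}\log t-\sum_{j\le t}\mathbb E_\pi a_j^2 . \tag{14}$$

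Fix $\eta\in(0,1)$. Define
$$W_t=\int\exp\Big(-\frac\eta2\sum_{j\le t}\big[(y_j-\phi_j^\top x)^2-\epsilon_j^2\big]\Big)\pi(dx),$$
and let $\pi_t$ be the probability measure obtained by normalizing the integrand. The terms $\epsilon_j^2$ cancel, so $\pi_t$ is $\mathcal F_t$-measurable. Steer toward the mean $z_{t-1}$ of $\pi_{t-1}$. With $b(x)=\phi_t^\top(x-z_{t-1})$,
$$\log\frac{W_t}{W_{t-1}}=-\eta a_t\epsilon_t-\frac\eta2a_t^2+\log\int e^{\eta b(\epsilon_t+a_t)-\eta b^2/2}\,d\pi_{t-1}.$$

The function $b\mapsto\mathbb E\,e^{\eta b(\epsilon+a)-\eta b^2/2}$ has second derivative $\eta^2-\eta<0$ at $a=b=0$. For small $\kappa$, it is therefore at most $1+\eta ab$ on $|a|,|b|\le2D\kappa$. Since $\int b\,d\pi_{t-1}=0$, Jensen's inequality gives
$$\mathbb E_\pi\log W_t\le-\frac\eta2\sum_{j\le t}\mathbb E_\pi a_j^2.$$

For a lower bound, restrict the integral defining $W_t$ to $B(\theta,t^{-1/2})$ and use $\mathbb E|\sum_{j\le t}\phi_j\epsilon_j|\le\sqrt t$. We obtain
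$$\mathbb E_\pi\log W_t\ge\mathbb E_\pi\log\pi(B(\theta,t^{-1/2}))-\tfrac32\ge-\tfrac k2\log t-C.$$
The last step bounds the entropy of a partition of $F(\Xi)$ into $Ct^{k/2}$ sets of diameter below $t^{-1/2}$. Now (14) yields $c\ge(d-1)/(1+\kappa^2)-k/\eta$. Letting $\kappa\to0$ and then $\eta\to1$ proves the first claim.

For disturbances in $\{-1,1\}$, first play each coordinate vector with amplitude $\kappa<1/D$. The sign of each observation reveals its disturbance, so these $d$ observations reveal $\theta$. Then steer toward $\theta$. All later $a_j$ vanish, and (14) gives $c\ge d-1$ as $\kappa\to0$. ∎
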